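\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newlist{remarklist}{enumerate}{1}
\setlist[remarklist]{leftmargin=0ex, itemindent=1.5\parindent,
  label={\arabic*)}, itemsep=0ex}
\numberwithin{equation}{section}

\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\mean{\operatorname{E}}
\def\pr{\operatorname{P}}
\def\sgn{\operatorname{sign}}
\def\sph#1{\mathbb{S}^{#1}}
\def\Reals{\mathbb{R}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\dd{\mathrm{d}}
\def\iu{\mathrm{i}}
\def\intzi{\int_0^\infty}

\begin{document}
\begin{center}
  \large
  \textbf{On the Chambers--Mallows--Stuck factorization\\
    of multivariate stable distributions}
  \\[1.5ex]
  \normalsize Claude. Autonomous unpublished manuscript
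\end{center}

\begin{abstract}
  A real $\alpha$-stable variable with no shift is distributed as
  $W^{1-1/\alpha}K$, where $W$ is standard exponential and independent
  of $K$; a logarithmic version holds for $\alpha=1$.  This
  factorization underlies the Chambers--Mallows--Stuck generator and
  Zolotarev's nonoscillatory integral.  It is shown to hold for all
  $\alpha$-stable distributions on $\Reals^d$ with no shift if and only
  if $d=1$, or $d=2$ and $\alpha\ge1/2$.  For $d=2$ and every
  $\alpha\in(0,2)$, it holds with $W$ a gamma variable of shape 2.  No
  condition is put on the spectral measure.  As a result, every
  bivariate stable density has a complete monotonicity property and is
  a Laplace integral of a positive measure.  In dimension $d$, a gamma
  shape that works for all $\alpha$-stable distributions must be at
  least $d\max(1/2,1-\alpha)$, while each distribution with
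  $\alpha\ne1$ and a smooth positive spectral density admits some
  finite shape.
\end{abstract}

\section{Introduction} \label{s:intro}
Much of the practical use of univariate stable distributions rests on
one identity.  If $X$ is strictly $\alpha$-stable on $\Reals$ and
$\alpha\ne1$, then $X\sim W^{1-1/\alpha}K$, where $W$ is standard
exponential and independent of $K$.  For $\alpha=1$, the product is
replaced by the sum of $K$ and a multiple of $\ln W$.  As a statement
on random variables, this is the generator of Kanter \cite{kanter} and
of Chambers, Mallows and Stuck \cite{cms}.  As a statement on
probability density functions (p.d.f.'s), it is the integral
representation of Ibragimov and Chernin \cite{ic} and Zolotarev
(\cite{zolotarev}, Section 2.2), whose integrand is nonnegative.

To our knowledge, no counterpart has been available for multivariate
stable distributions with general dependence.  One can approximate
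them by distributions with discrete spectral measures \cite{bnr,dn},
or write their p.d.f.'s as integrals over the sphere of a function that
changes sign \cite{an,mt}.  Chi \cite{chi} pointed out the difficulty
of carrying the classical univariate representations over to higher
dimensions, and extended the series representations by means of
spherical harmonics.  The purpose of the present paper is to settle
the same question for the above factorization.

Let $\alpha\in(0,2)$, and let $\mu$ be an $\alpha$-stable distribution
on $\Reals^d$ with no shift.  Its Fourier transform is
$\int e^{\iu\ip xz}\mu(\dd x)=e^{-\Phi(z)}$, with
\begin{align} \label{e:che}
  \Phi(z)=
  \begin{cases}
    \displaystyle\int_{\sph{d-1}}|\ip zv|^\alpha
    \Bigl[1-\iu\tan\frac{\pi\alpha}2\sgn\ip zv\Bigr]\lambda(\dd v),
    &\alpha\ne1,\\[2ex]
    \displaystyle\int_{\sph{d-1}}
    \Bigl[|\ip zv|+\iu\frac2\pi\ip zv\ln|\ip zv|\Bigr]\lambda(\dd v),
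    &\alpha=1,
  \end{cases}
\end{align}
where the spectral measure $\lambda$ is a finite measure on the unit
sphere (\cite{sato}, Theorem 14.10).  Put $\gamma=1-1/\alpha$ and
$m=(2/\pi)\int v\,\lambda(\dd v)$.  For $s>0$ and $y\in\Reals^d$, let
\begin{align*}
  \Psi_s(y)=s^\gamma y\quad\text{if }\alpha\ne1,\qquad
  \Psi_s(y)=y-m\ln s\quad\text{if }\alpha=1.
\end{align*}
We say that $\mu$ has a \emph{factorization of shape} $b>0$ if
\begin{align} \label{e:fact}
  \Psi_W(K)\sim\mu
\end{align}
for some random vector $K$ and an independent $W$ with p.d.f.\
$s^{b-1}e^{-s}/\Gamma(b)$, $s>0$.  The smaller $b$ is, the stronger
the property, and the classical identity is the case $d=b=1$.  If
$\lambda$ consists of $n$ atoms, then applying that identity to each
atom gives shape $n$.  This bound is lost when a general $\lambda$ is
approximated by discrete measures.  The point of the main result is
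that in the plane the shape need not grow with the number of atoms.

Section \ref{s:prelim} collects notation and some facts on the Wright
function.  Section \ref{s:plane} proves the main result: for $d=2$ and
arbitrary $\lambda$, there is a factorization of shape 1 if
$\alpha\ge1/2$, and one of shape 2 for every $\alpha$.  The candidate
for the Fourier transform of $K$ is obtained by dividing the $n$th term
of $\sum(-\Phi)^n/n!$, the series behind the tail expansions in
\cite{chi}, by $\Gamma(b+(\alpha-1)n)/\Gamma(b)$.  On the line, with
$b=2$, this is the transform of a free stable law, as found by Hasebe
and Kuznetsov \cite{hk}; see also \cite{hm,hsw}.  The difficulty in the
plane is positivity of the inverse transform.  Using spherical
harmonics on the circle, we show that the inverse transform equals a
positive quadratic functional of its own integrals over half-lines.  It
therefore cannot acquire a zero when the Cauchy distribution is
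deformed into $\mu$.

Section \ref{s:pdf} gives the consequences for bivariate p.d.f.'s.
When $\alpha\ne1$ and $\lambda$ charges every open half circle, there
is an explicit Zolotarev type integral with a nonnegative integrand.
For every nondegenerate $\mu$, there is a complete monotonicity
property, which for $\alpha\ne1$ gives a differential Harnack
inequality whose constant is free of $\lambda$.  Section \ref{s:other}
shows that shape 1 can fail when $d=2$ and $\alpha<1/2$, and for every
$\alpha$ when $d\ge3$.  This completes the classification stated in the
abstract.  The section also obtains a finite shape in any dimension
when $\alpha\ne1$ and $\lambda$ has a smooth positive density.

Three matters are left open.  The least shape that works for all
$\lambda$ when $d=2$ and $\alpha<1/2$ is only located in
$[2-2\alpha,2]$.  For $d\ge3$, we do not know if one shape works for
all $\lambda$.  Finally, the paper identifies the distribution of $K$
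but offers no algorithm to sample it.

\section{Preliminaries} \label{s:prelim}
Let $\omega$ be the surface measure on $\sph{d-1}$ and $u_x=x/|x|$.
Powers and arguments of complex numbers take their principal values.
Put
\begin{align*}
  \theta_\alpha=\frac\pi2\min(\alpha,2-\alpha)=\frac\pi2(1-|\alpha-1|).
\end{align*}
If $\alpha\ne1$, then $\Phi(z)=|z|^\alpha V(u_z)$, where $V$ is
continuous and $V(-u)=\overline{V(u)}$.  If in addition $\lambda$
charges every open hemisphere, then \eqref{e:che} gives
$|\Im V|<\tan\theta_\alpha\cdot\Re V$, so that
\begin{align} \label{e:sector}
  \min_{\sph{d-1}}|V|>0,\qquad \max_{\sph{d-1}}|\arg V|<\theta_\alpha.
\end{align}

Call $\mu$ \emph{regular} if $\lambda=P\omega$ with $P$ smooth and
strictly positive, and with $P$ constant in case $\alpha=1$.  Then
$\Phi(z)=|z|^\alpha V(u_z)$ with $V$ smooth and satisfying
\eqref{e:sector}.  If $P$ is constant, so is $V$.  The L\'evy measure
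of a regular $\mu$ has density
\begin{align} \label{e:levy}
  \ell(x)=\frac2\pi\sin\frac{\pi\alpha}2\,\Gamma(1+\alpha)\,
  \frac{P(u_x)}{|x|^{d+\alpha}}
\end{align}
(\cite{sato}, Section 14).  By the L\'evy--Khintchine formula, the
inverse Fourier transform of $-\Phi$, as a tempered distribution,
agrees with $\ell$ off the origin.

\subsection{Elementary properties of the factorization}
Let $X\sim\mu$, and let $X_t$ be the L\'evy process with $X_1\sim\mu$.
Note that $\Psi_{st}=\Psi_s\circ\Psi_t$ and, by \eqref{e:che},
$X_t/t\sim\Psi_{1/t}(X)$.  If $\mu$ is nondegenerate, i.e., not carried
by a hyperplane, then it has a smooth p.d.f.\ $g$.  In this case denote
by $g_t$ the continuous p.d.f.\ of $\Psi_{1/t}(X)$.

\begin{lemma} \label{l:basic}
  Fix $\alpha$ and $b$.
  \begin{remarklist}
  \item If $\mu$ has a factorization of shape $b$, then the
    distribution of $K$ is unique, and $\mu$ has a factorization of
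    every larger shape.
  \item If moreover $\mu$ is nondegenerate, then for each $x$,
    $t^{-b}g_t(x)$ is completely monotone in $t>0$.
  \item The set of $\lambda$ for which $\mu$ has a factorization of
    shape $b$ is closed under weak convergence.
  \end{remarklist}
\end{lemma}
\begin{proof}
  Since $\Psi_{1/t}(X)\sim\Psi_{W/t}(K)$, for bounded continuous $f$,
  \begin{align} \label{e:laplace}
    t^{-b}\mean f(\Psi_{1/t}(X))=\frac1{\Gamma(b)}
    \intzi e^{-ts}s^{b-1}\mean f(\Psi_s(K))\,\dd s.
  \end{align}
  Uniqueness of the Laplace transform determines $\mean f(K)$.  A gamma
  variable of shape $b$ is the product of one of larger shape and an
  independent beta variable.  This gives 1).  Letting $f\ge0$ run
  through an approximate identity at $x$ gives 2), as complete
  monotonicity is preserved by pointwise limits.  If
  $\lambda_n\to\lambda$ weakly, then $\Phi_n\to\Phi$ and $m_n\to m$.
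  The vectors $\Psi^{(n)}_W(K_n)\sim\mu_n$ are tight, hence so are the
  $K_n$.  Passing to the limit along a subsequence gives 3).
\end{proof}

The following weak approximation will be used with 3).  Convolving
$\lambda$ with the normalized kernel $(1+\ip uv)^n$ and adding
$\omega/n$ shows that measures with strictly positive polynomial
densities are weakly dense.

\subsection{The Wright function}
For $b>0$, define the entire function
\begin{align*}
  \phi_b(w)=\Gamma(b)\sum_{n=0}^\infty
  \frac{(-w)^n}{n!\,\Gamma(b+(\alpha-1)n)}.
\end{align*}
For $\alpha=1$ it is $e^{-w}$.  For $w\ne0$ with
$|\arg w|<\theta_\alpha$, and any $\sigma>0$, it has the classical
Mellin--Barnes representation
\begin{align} \label{e:MB}
  \phi_b(w)=\frac1{2\pi\iu}\int_{\Re s=\sigma}
  \frac{\Gamma(b)\Gamma(s)}{\Gamma(b-(\alpha-1)s)}\,w^{-s}\,\dd s,
\end{align}
which is checked by moving the line to the left and summing residues.
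By Stirling's formula, the ratio of Gamma functions is
$O(|s|^Ce^{-\theta_\alpha|s|})$ along each vertical line.  As $\sigma$
is arbitrary, $\phi_b$ decays faster than any power of $|w|$ in each
sector $|\arg w|\le\theta_\alpha-\epsilon$.  Taking $\sigma$ small and
using $\mean W^{-(\alpha-1)s}=\Gamma(b-(\alpha-1)s)/\Gamma(b)$, we also
get $\mean\phi_b(W^{\alpha-1}w)=e^{-w}$.  Since
$\Phi(s^\gamma z)=s^{\alpha-1}\Phi(z)$ for $\alpha\ne1$, it follows
that, under \eqref{e:sector} and for $\alpha\ne1$,
\begin{align} \label{e:suff}
  \mean e^{\iu\ip Kz}=\phi_b(\Phi(z))\ \text{ for all }z
  \quad\Longrightarrow\quad W^\gamma K\sim\mu.
\end{align}

\begin{lemma} \label{l:tail}
  Let $\mu$ be regular, $b\ge1$, and $a>0$.  Then $F=\phi_b(a\Phi)$ is
  the Fourier transform of a real, bounded, continuous, integrable
  function $k$.  With $c=a\Gamma(b)/\Gamma(b+\alpha-1)>0$, there is $C$
  such that
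  \begin{align} \label{e:tail}
    |F(z)|\le C(1+|z|)^{-d-1},\qquad
    |k(x)-c\,\ell(x)|\le C|x|^{-d-2\alpha}.
  \end{align}
  The same $C$ can be used throughout each of the following families.
  \begin{enumerate}[label=(\roman*), itemsep=0ex, topsep=.4ex]
  \item $a=1$, $b$ is fixed, and $\mu$ runs over regular distributions
    for which $\alpha$ and $V\in C^{d+4}(\sph{d-1})$ depend
    continuously on a parameter in a compact interval.
  \item $\mu$ is fixed, $a=b^{\alpha-1}$, and $b$ is large.  In this
    case $c\to1$ and $F\to e^{-\Phi}$ pointwise as $b\to\infty$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $M(s)=\Gamma(b)a^{-s}/\Gamma(b-(\alpha-1)s)$.  By \eqref{e:MB},
  $\phi_b(aw)$ is the inverse Mellin transform of $\Gamma(s)M(s)$.  For
  each fixed real $\sigma$,
  \begin{align*}
    |M(\sigma+\iu t)|\le C(1+|t|)^Ce^{\pi|\alpha-1||t|/2},
  \end{align*}
  uniformly in either family.  In (i) this is Stirling's formula.  In
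  (ii) it follows from $M(\sigma)\to1$ and
  $|\Gamma(x+\iu y)|\ge\Gamma(x)/\sqrt{\cosh\pi y}$ for $x\ge1/2$
  (\cite{nist}, 5.6.7).  Also, in (ii), $M(s)\to1$ for each $s$, which
  gives the two limits.

  In either family the values of $\Phi$ lie in a sector
  $|\arg w|\le\theta_\alpha-\epsilon$ with a common $\epsilon>0$.  Let
  $\psi(w)=\phi_b(aw)-1+cw$, noting that $c=M(-1)$.  For $|w|\ge1$, use
  a line $\Re s=N$ with $N\alpha\ge d+1$.  For $|w|\le1$, move the line
  to $\Re s=-5/2$, across the poles at $0,-1,-2$.  This yields the bound
  on $F$, and also $|w^j\psi^{(j)}(w)|\le C|w|^2$ in the sector for
  $j\le d+4$.  Thus $F=1-c\Phi+r$, where by the chain rule
  $r=\psi(\Phi)$ satisfies
  \begin{align*}
    |\partial^\beta r(z)|\le C|z|^{2\alpha-|\beta|},\qquad
    z\ne0,\ |\beta|\le d+4.
  \end{align*}
  By a smooth dyadic partition of unity, write
  $r=\sum_{j\in\mathbb Z}r_j$, with $r_j$ supported where $|z|$ is of
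  order $2^j$.  By integration by parts, the inverse transform of $r_j$
  is at most $C2^{j(d+2\alpha)}\min\{1,(2^j|x|)^{-d-4}\}$ in modulus.
  As $2\alpha<4$, these bounds sum to at most $C|x|^{-d-2\alpha}$.  Off
  the origin, the inverse transform of $1-c\Phi$ is $c\ell$.  This
  proves \eqref{e:tail}, from which $k$ is bounded, continuous, and
  integrable.  It is real because $F(-z)=\overline{F(z)}$.
\end{proof}

\section{Factorization when $d=2$} \label{s:plane}
In this section $d=2$.  The following is the main result of the paper.

\begin{theorem} \label{t:main}
  Let $\mu$ be any $\alpha$-stable distribution on $\Reals^2$ with no
  shift.  Suppose that
  \begin{align} \label{e:range}
    b=1\text{ and }1/2\le\alpha<2,\qquad\text{or}\qquad
    b=2\text{ and }0<\alpha<2.
  \end{align}
  Then $\mu$ has a factorization of shape $b$.  The distribution of $K$
  is given by
  \begin{align} \label{e:cfK}
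    \mean e^{\iu\ip Kz}=
    \begin{cases}
      \phi_b(\Phi(z)),&\alpha\ne1,\\
      e^{-\Phi(z)}\,\Gamma(b)/\Gamma(b-\iu\ip mz),&\alpha=1.
    \end{cases}
  \end{align}
\end{theorem}

\begin{proof}[Remark]{\ }
  \begin{remarklist}
  \item The measure $\lambda$ may be singular, and $\mu$ may be skewed
    or carried by a cone.  The case $\alpha=1$ includes distributions
    that are not strictly stable.
  \item For $\alpha=1/2$, $\phi_1(w)=\operatorname{erfc}(w/2)$.  So
    $\operatorname{erfc}(\Phi/2)$ is a characteristic function for every
    bivariate $1/2$-stable exponent $\Phi$.
  \item Let $b=2$ and $\alpha\ne1$.  By \cite{hk}, Theorem 3, each
    nonzero projection $\ip uK$ has the free stable law with the same
    parameters as $\ip uX$.  Thus these free laws are the projections of
    a single probability measure on the plane.  For a pair of Hermitian
    matrices, the distribution whose projections are the spectral
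    measures of their linear combinations is in general not positive
    \cite{sw}.  Hein\"avaara \cite{heinavaara} showed that it becomes
    positive after an averaging over dilations.  No averaging is needed
    here.\qedhere
  \end{remarklist}
\end{proof}

The proof rests on the next identity.  Denote by $v^\perp$ the rotation
of $v$ by $\pi/2$.

\begin{prop} \label{p:quad}
  Let $\mu$ be regular with $\alpha\ne1$, and assume \eqref{e:range}.
  Let $k$ be the function with Fourier transform $\phi_b(\Phi)$, and put
  \begin{align*}
    \tau_x(u)=\intzi k(x+ru)\,\dd r,\qquad x\in\Reals^2,\ u\in\sph1.
  \end{align*}
  Then for each $x$ there is a continuous function $w_x>0$ on $\sph1$
  such that
  \begin{align} \label{e:quad}
    k(x)=\int_{\sph1}w_x(v)\,\tau_x(v^\perp)\,\tau_x(-v^\perp)\,
    \omega(\dd v).
  \end{align}
\end{prop}

\subsection{A trinomial equation} \label{ss:root}
Let $\alpha\ne1$.  Consider the connected set
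\begin{align*}
  \mathcal D=\{(A,B)\in\mathbb C^2{:}\ \Re A\ge0,\ B\ne0,\
  |\arg B|<\theta_\alpha\}.
\end{align*}

\begin{lemma} \label{l:root}
  For $(A,B)\in\mathcal D$, the equation
  \begin{align} \label{e:root}
    A\zeta+B\zeta^\alpha=1
  \end{align}
  has exactly one root $\zeta$ with $\Re\zeta>0$.  The root is simple
  and depends analytically on $(A,B)$.  Let
  \begin{align} \label{e:q}
    q=\frac1{A\zeta+\alpha B\zeta^\alpha}
    =\frac1{\alpha+(1-\alpha)A\zeta}.
  \end{align}
  Then $\Re q>0$.  If $\alpha\ge1/2$, then
  $\Re q>(1+\alpha)/(3\alpha)$.
\end{lemma}
\begin{proof}
  Put $\delta=\cos(|\arg B|+|\alpha-1|\pi/2)>0$.  For $\zeta\ne0$ with
  $\Re\zeta\ge0$,
  \begin{align*}
    \Re(B\zeta^{\alpha-1})\ge\delta|B||\zeta|^{\alpha-1}.
  \end{align*}
  Hence the left side of \eqref{e:root} has a derivative with positive
  real part, and so is injective on the right half-plane.  A root in the
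  closed half-plane satisfies $1/\zeta=A+B\zeta^{\alpha-1}$, so that
  $\Re\zeta>0$ and $|\zeta|^\alpha\le1/(\delta|B|)$.  It is also bounded
  away from 0, locally uniformly in $(A,B)$.  Therefore the set of
  parameters for which there is a root is closed in $\mathcal D$.  The
  set is open by the implicit function theorem, and it contains the
  points with $A=0$, where $\zeta=B^{-1/\alpha}$.  This proves the first
  part, and shows that $q$ is finite, nonzero, and continuous.

  Put $q_0=(1+\alpha)/(3\alpha)$.  Let $x=0$, or let $x=q_0$ in case
  $\alpha\ge1/2$.  In either case
  \begin{align*}
    0\le x\le\min(q_0,1),\qquad x<1/\alpha.
  \end{align*}
  If $A=0$, then $q=1/\alpha>x$.  By connectedness, it suffices to show
  that $\Re q=x$ is impossible.  Suppose it holds, so that $A\ne0$.  Let
  $f=A\zeta$ and $h=B\zeta^\alpha$.  From $f+h=1$ and $f+\alpha h=1/q$,
  \begin{align} \label{e:fh}
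    f=\frac{1/q-\alpha}{1-\alpha},\qquad h=\frac{1-1/q}{1-\alpha}.
  \end{align}
  Both $\arg A+\arg\zeta$ and $\arg B+\alpha\arg\zeta$ lie in
  $(-\pi,\pi)$, so they are the principal arguments of $f$ and $h$.
  Thus $\Theta:=\arg h-\alpha\arg f=\arg B-\alpha\arg A$ satisfies
  \begin{align} \label{e:Theta}
    |\Theta|<\theta_\alpha+\pi\alpha/2=\pi\min(\alpha,1).
  \end{align}

  If $q$ is real, then $f,h>0$.  Then $1/q$ is strictly between 1 and
  $\alpha$, so $q>\min(1,1/\alpha)\ge x$, a contradiction.  By
  conjugation, we may therefore assume $q=x+\iu y$ with $y>0$.  Use
  \eqref{e:fh} to regard $\Theta$ as a smooth function of
  $y\in(0,\infty)$.  With $Q(q)=q(q-1)(q-1/\alpha)$,
  \begin{align*}
    \frac{\dd}{\dd q}(\ln h-\alpha\ln f)=\frac{1-1/\alpha}{Q(q)},
    \qquad\text{so}\qquad
    \frac{\dd\Theta}{\dd y}=(1-1/\alpha)\frac{\Re Q}{|Q|^2}.
  \end{align*}
  Since $q_0$ is the mean of the three roots of $Q$,
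  \begin{align*}
    \Re Q(x+\iu y)=Q(x)+3(q_0-x)y^2\ge0.
  \end{align*}
  As $y\to\infty$, $1/q\to0$ from the lower half-plane.  If $\alpha<1$,
  then $\arg f\to-\pi$ and $\arg h\to0$.  As $\Theta$ is nonincreasing
  in this case, $\Theta\ge\pi\alpha$ for all $y$.  If $\alpha>1$, then
  $\arg f\to0$ and $\arg h\to-\pi$.  As $\Theta$ is now nondecreasing,
  $\Theta\le-\pi$ for all $y$.  Both contradict \eqref{e:Theta}.
\end{proof}

For $(A,B)\in\mathcal D$, define
\begin{align*}
  R_b(A,B)&=\intzi e^{-Ar}\phi_b(Br^\alpha)\,\dd r,\\
  S_b(A,B)&=\intzi re^{-Ar}\phi_b(Br^\alpha)\,\dd r.
\end{align*}
The integrals converge absolutely and are continuous on $\mathcal D$,
and $S_b=-\partial R_b/\partial A$.

\begin{lemma} \label{l:riccati}
  $R_1=\zeta q$ and $R_2=\zeta$.  Furthermore,
  \begin{align} \label{e:riccati}
    S_1=(2-\alpha)R_1^2-(1-\alpha)AR_1^3,\qquad
    S_2=\frac{R_2^2}{\alpha+(1-\alpha)AR_2}.
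  \end{align}
\end{lemma}
\begin{proof}
  Fix $B$, let $A>0$ be large, and put $w=BA^{-\alpha}$.  The numbers
  $\binom{\alpha n}n$ grow at most geometrically, so integration term by
  term is allowed and gives, for $b=1,2$,
  \begin{align*}
    AR_b=\sum_{n=0}^\infty
    \frac{\Gamma(1+\alpha n)}{n!\,\Gamma(b+(\alpha-1)n)}(-w)^n.
  \end{align*}
  These are the generalized binomial series (\cite{gkp},
  Eqs.~(5.58)--(5.61)).  For $b=2$ the sum is the solution $f$ near 1 of
  $f+wf^\alpha=1$, and for $b=1$ it is $f/(\alpha+(1-\alpha)f)$.  Since
  $f/A$ solves \eqref{e:root}, it equals $\zeta$.  The formulas for
  $R_b$ follow for large $A$, and then on $\mathcal D$ by analyticity and
  continuity.

  Differentiating \eqref{e:root} gives
  $-\partial\zeta/\partial A=\zeta^2q$, which is the formula for $S_2$.
  Then by \eqref{e:q},
  $-\partial q/\partial A=(1-\alpha)\zeta q^2(1-A\zeta q)$.  Hence
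  $S_1=R_1^2+(1-\alpha)R_1^2(1-AR_1)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:quad}}
Fix $x$ and identify $v=(\cos\vartheta,\sin\vartheta)$ with
$\vartheta$.  Write $A=\iu\ip xv$, and let $R$, $S$, and $q$ denote
$R_b$, $S_b$, and the quantity in \eqref{e:q}, evaluated at $(A,V(v))$.
By Lemmas \ref{l:root} and \ref{l:riccati}, they are smooth functions
of $\vartheta$.  Fourier inversion in polar coordinates gives
\begin{align} \label{e:kS}
  k(x)=\frac1{4\pi^2}\int_{\sph1}\Re S\,\dd\omega.
\end{align}

The first step is to relate the spherical harmonics of $R$ to those of
$\tau=\tau_x$, which is real and continuous by Lemma \ref{l:tail}.  Let
$\hat R_j$ and $\hat\tau_j$ be their coefficients in the basis
$e^{\iu j\vartheta}$.  We claim that
\begin{align} \label{e:harm}
  \hat R_j=2\pi\,\iu^{|j|}\hat\tau_j,\qquad j\in\mathbb Z.
\end{align}
Indeed, for $\epsilon>0$,
\begin{align*}
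  R_b(\epsilon+A,V(v))=\intzi e^{-\epsilon r}
  \int_{\Reals^2}k(x+y)e^{\iu r\ip yv}\,\dd y\,\dd r.
\end{align*}
If $y$ has polar coordinates $(\rho,\varphi)$, then the $j$th
coefficient of $e^{\iu r\ip yv}$ is
$\iu^{|j|}J_{|j|}(r\rho)e^{-\iu j\varphi}$, where $J_n$ is the Bessel
function.  Also,
\begin{align*}
  \intzi e^{-\epsilon r}J_n(r\rho)\,\dd r
  =\frac1{\sqrt{\epsilon^2+\rho^2}}
  \Bigl(\frac\rho{\epsilon+\sqrt{\epsilon^2+\rho^2}}\Bigr)^n,
\end{align*}
which is at most $1/\rho$ and tends to $1/\rho$ as $\epsilon\to0$.
Since $k(x+y)/|y|$ is integrable, dominated convergence gives
\eqref{e:harm}.

Now define
\begin{align*}
  H(\vartheta)=2\sum_{j>0,\ j\text{ odd}}\hat R_je^{\iu j\vartheta}.
\end{align*}
As $R$ is smooth, the series converges absolutely.  By \eqref{e:harm},
$\hat R_{-j}=(-1)^j\overline{\hat R_j}$.  Therefore the even harmonics
of $R$ add up to $\Re R$ and the odd ones to
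$(H-\overline H)/2=\iu\Im H$.  In particular,
\begin{align} \label{e:im}
  \Im H=\Im R.
\end{align}
By \eqref{e:harm} again, the $j$th coefficient of $\Re R\pm\Re H$ is
$2\pi(\pm\iu)^j\hat\tau_j$ for every $j\in\mathbb Z$.  Hence
$\Re R\pm\Re H=2\pi\tau(\vartheta\pm\pi/2)$, and so
\begin{align} \label{e:diff}
  (\Re R)^2-(\Re H)^2=4\pi^2\tau(v^\perp)\tau(-v^\perp).
\end{align}

The second step is to compare $S$ with the function $\widetilde S$
obtained by replacing $R$ with $H$ in \eqref{e:riccati}.  The
cancellation used here is of the kind familiar from M.~Riesz's theorem
on conjugate functions (\cite{zygmund}, Chapter VII).  The function $H$
extends analytically to the unit disc and vanishes at the center.
Since $A$ only has the frequencies $\pm1$, $AH$ extends analytically as
well.  Write
\begin{align*}
  R=p+\iu y,\qquad H=\tilde p+\iu y,\qquad (1-\alpha)A=\iu\kappa,
\end{align*}
with $p,\tilde p,y,\kappa$ real, as permitted by \eqref{e:im}.

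Let $b=1$.  Then $\widetilde S=H^2[2-\alpha-(1-\alpha)AH]$ extends
analytically to the disc and vanishes at the center.  Thus
$\int\widetilde S\,\dd\omega=0$.  On the other hand,
\begin{align*}
  \Re S=(2-\alpha)(p^2-y^2)+\kappa(3p^2y-y^3),
\end{align*}
and the same holds for $\widetilde S$ with $\tilde p$ in place of $p$.
From $R=\zeta q$ and \eqref{e:q}, $(1-\alpha)AR=1-\alpha q$, whose real
part gives $\kappa y=\alpha\Re q-1$.  Hence
\begin{align*}
  \Re S-\Re\widetilde S=w_x(p^2-\tilde p^2),\qquad
  w_x=3\alpha\Re q-1-\alpha.
\end{align*}
Since $\alpha\ge1/2$, Lemma \ref{l:root} gives $w_x>0$.

Let $b=2$.  Put $D=\alpha+(1-\alpha)AR=1/q$ and
$\widetilde D=\alpha+(1-\alpha)AH$.  Both have real part
$\eta=\alpha-\kappa y$, which is positive by Lemma \ref{l:root}.  So
the analytic extension of $\widetilde D$ has no zero in the closed
disc, and $\widetilde S=H^2/\widetilde D$ again has integral 0.  We
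have
\begin{align*}
  \Re S=\frac{(\eta+2\kappa y)p^2-\eta y^2}{\kappa^2p^2+\eta^2},
\end{align*}
and likewise for $\widetilde S$.  This is a linear fractional function
of $p^2$ with determinant $\eta(\eta+\kappa y)^2=\alpha^2\eta$.  Hence
\begin{align*}
  \Re S-\Re\widetilde S=w_x(p^2-\tilde p^2),\qquad
  w_x=\frac{\alpha^2\eta}{|D|^2|\widetilde D|^2}>0.
\end{align*}

In both cases, subtract $\Re\widetilde S$ from the integrand in
\eqref{e:kS} and apply \eqref{e:diff}.  This yields \eqref{e:quad}.
\qed

\subsection{Proof of Theorem \ref{t:main}}
First let $\alpha\ne1$ and let $\mu$ be regular with spectral density
$P$.  Define regular distributions $\mu_t$, $0\le t\le2$, as follows.
For $t\le1$, $\mu_t$ has index $1+t(\alpha-1)$ and spectral density 1.
For $t\ge1$, it has index $\alpha$ and spectral density $2-t+(t-1)P$.
Then $\mu_2=\mu$, condition \eqref{e:range} holds along the whole path,
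and the index differs from 1 for $t>0$.  For $t\le1$, the function $V$
of $\mu_t$ is a positive constant that is continuous in $t$.  For
$t\ge1$, it is affine in $t$.  So the path is a family of type (i) in
Lemma \ref{l:tail}.

Let $k_t$ be the function that the lemma associates with $\mu_t$.  By
the first bound in \eqref{e:tail} and dominated convergence, $k_t(x)$
is jointly continuous in $(t,x)$.  By the second bound and
\eqref{e:levy}, there is $r_0$ such that
\begin{align} \label{e:far}
  k_t(x)>0\qquad\text{for all }|x|\ge r_0,\ 0\le t\le2.
\end{align}
Let $I$ be the set of $t$ such that $k_t>0$ everywhere.  Since $k_0$ is
an isotropic Cauchy p.d.f., $0\in I$.  By \eqref{e:far} and compactness
of the disc $|x|\le r_0$, $I$ is open in $[0,2]$.  If $t>0$ is a limit
of points of $I$, then $k_t\ge0$.  By \eqref{e:far}, the integral of
$k_t$ over every half-line is then strictly positive.  Proposition
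\ref{p:quad} gives $k_t>0$ everywhere, so $t\in I$.  Thus $I=[0,2]$.

It follows that $k_2$ is a p.d.f., as its integral is $\phi_b(0)=1$.
By \eqref{e:suff}, the theorem holds for regular $\mu$ with
$\alpha\ne1$.  By Lemma \ref{l:basic} and the approximation following
it, the factorization holds for every $\lambda$.  Formula \eqref{e:cfK}
passes to the limit since $\phi_b$ is continuous.

It remains to treat $\alpha=1$.  Fix $\lambda$.  For $\alpha\ne1$ close
to 1, let $X^{(\alpha)}=W^\gamma K^{(\alpha)}$ have index $\alpha$ and
spectral measure $\lambda$, and put
$c_\alpha=\tan(\pi\alpha/2)\int v\,\lambda(\dd v)$.  As $\alpha\to1$,
\begin{align*}
  -\tan\frac{\pi\alpha}2\,(|s|^\alpha\sgn s-s)\to\frac2\pi s\ln|s|
\end{align*}
uniformly for bounded real $s$.  So by \eqref{e:che},
$X^{(\alpha)}-c_\alpha$ converges in distribution to the 1-stable
distribution $\mu$ with spectral measure $\lambda$.  Now
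\begin{align*}
  X^{(\alpha)}-c_\alpha
  =W^\gamma(K^{(\alpha)}-c_\alpha)+(W^\gamma-1)c_\alpha,
\end{align*}
where $W^\gamma\to1$ and $(W^\gamma-1)c_\alpha\to-m\ln W$.  Hence
$K^{(\alpha)}-c_\alpha$ is tight.  If $K$ is a subsequential limit in
distribution, taken independent of $W$, then $K-m\ln W\sim\mu$.  Taking
Fourier transforms gives \eqref{e:cfK}.  \qed

\section{Density when $d=2$} \label{s:pdf}
Theorem \ref{t:main} yields a bivariate form of Zolotarev's integral.

\begin{theorem} \label{t:pdf}
  Let $d=2$ and $\alpha\ne1$, and assume \eqref{e:range}.  Suppose
  $\lambda$ charges every open half circle.  Then for all
  $x\in\Reals^2$,
  \begin{align} \label{e:zol}
    g(x)=\intzi s^{b-1-2\gamma}e^{-s}\,k(s^{-\gamma}x)\,\dd s,
  \end{align}
  where $k$ is the p.d.f.\ of $K$, and in particular is nonnegative.  It
  is given by
  \begin{align} \label{e:k}
    k(x)=\frac1{4\pi^2}\int_{\sph1}\Re S_b(\iu\ip xv,V(v))\,
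    \omega(\dd v),
  \end{align}
  with $S_b$ the rational function of $A$ and the root $\zeta$ of
  \eqref{e:root} specified in Lemma \ref{l:riccati}.
\end{theorem}

\begin{proof}[Remark]
  The formula involves no infinite series and no special function other
  than the root of a trinomial.  If $\lambda$ has a nonzero polynomial
  density, then the assumption on $\lambda$ holds and $V$ is a
  polynomial that is given in closed form in \cite{chi}, Theorem 1.  For
  $\alpha=1/2$, the root is elementary and
  $R_1=A^{-1}[1-(1+4A/B^2)^{-1/2}]$.
\end{proof}

The next result needs no assumption on $\lambda$ beyond nondegeneracy.

\begin{cor} \label{c:cm}
  Let $\mu$ be a nondegenerate $\alpha$-stable distribution on
  $\Reals^2$ with no shift, and let $p_t$ be the p.d.f.\ of $X_t$.  Let
  $b=1$ if $\alpha\ge1/2$, and $b=2$ otherwise.
  \begin{remarklist}
  \item For each $x$, there is a positive measure $\sigma_x$ on
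    $[0,\infty)$ such that
    \begin{align} \label{e:cm}
      t^{2-b}p_t(tx)=\int_{[0,\infty)}e^{-ts}\,\sigma_x(\dd s),
      \qquad t>0.
    \end{align}
  \item If $\alpha\ne1$, then for all $x$ and $t>0$,
    \begin{align} \label{e:harnack}
      (1-\alpha)\,t\,\frac{\partial p_t(x)}{\partial t}\le b\,p_t(x).
    \end{align}
  \end{remarklist}
\end{cor}

\begin{proof}[Remark]
  Since $x$ in \eqref{e:cm} plays the role of a drift, $p_t(0)$ is
  completely monotone in $t$ for every nondegenerate bivariate stable
  process, whatever its drift and skewness.  For a symmetric process
  this follows from the spectral theorem, but here the generator need
  not be self-adjoint.  For $\alpha\ne1$, \eqref{e:cm} says that
  $t^{2\gamma-b}g(t^\gamma x)$ is completely monotone, which is a
  property of $g$ along each ray.  By convolution, \eqref{e:harnack}
  extends to $p_t*f$ for every bounded $f\ge0$.
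\end{proof}

\subsection{Proofs}
\begin{proof}[Proof of Theorem \ref{t:pdf}]
  By \eqref{e:sector} and the decay of $\phi_b$, the Fourier transform
  $\phi_b(\Phi)$ of $K$ is integrable.  So $K$ has a bounded continuous
  p.d.f., and inversion in polar coordinates gives \eqref{e:k}.  As
  $\Gamma(b)=1$, the right side of \eqref{e:zol} is a p.d.f.\ of
  $W^\gamma K$.  It is continuous in $x$ because $k$ is bounded and
  $2\gamma<1\le b$.  Hence it equals $g$ everywhere.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:cm}]
  Since $X_t/t\sim\Psi_{1/t}(X)$, we have $g_t(x)=t^2p_t(tx)$.  Then 1)
  follows from Theorem \ref{t:main}, Lemma \ref{l:basic}, and
  Bernstein's theorem.  If $\alpha\ne1$, then also
  $g_t=p_{t^{1-\alpha}}$ by scaling.  So $t^{-b}p_{t^{1-\alpha}}(x)$ is
  nonincreasing in $t$, and differentiation gives 2).
\end{proof}

\section{Other dimensions and indices} \label{s:other}
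The range of $(d,\alpha)$ for which the exponential factorization has
been obtained cannot be enlarged.

\begin{theorem} \label{t:sharp}
  Let $d\ge1$ and $\alpha\in(0,2)$.  If every $\alpha$-stable
  distribution on $\Reals^d$ with no shift has a factorization of shape
  $b$, then
  \begin{align} \label{e:lower}
    b\ge d\max(1/2,\,1-\alpha).
  \end{align}
  Consequently, all such distributions have a factorization of shape 1
  if and only if $d=1$, or $d=2$ and $\alpha\ge1/2$.
\end{theorem}

\begin{proof}[Remark]
  By Lemma \ref{l:basic} and the approximation following it, when
  \eqref{e:lower} fails there are counterexamples with strictly positive
  polynomial spectral densities.  For $d=2$ and $\alpha\ge1/2$, the
  shape 1 in Theorem \ref{t:main} is the least possible.
\end{proof}

On the other hand, the method of Section \ref{s:plane} is not needed
for an individual regular distribution if the shape is allowed to be
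large.

\begin{prop} \label{p:large}
  Let $d\ge2$ and $\alpha\ne1$.  If $\lambda$ has a smooth strictly
  positive density, then $\mu$ has a factorization of shape $b$ for all
  large $b$.
\end{prop}

\subsection{Proof of Theorem \ref{t:sharp}}
Let $\lambda$ be the sum of the unit masses at the $d$ standard basis
vectors.  Then $X\sim\mu$ has independent coordinates, each totally
skewed to the right.  Let $f$ be their common p.d.f., and suppose $\mu$
has a factorization of shape $b$.

The short tail of $f$ has the following classical asymptotics
(\cite{zolotarev}, Section 2.5; \cite{sato}, Remark 14.18), in which
$C$ and $c$ are positive constants.  If $\alpha\ne1$, then
\begin{align*}
  |y|f(y)=(C+o(1))\,|y|^{1/(2\gamma)}\exp\{-c|y|^{1/\gamma}\},
\end{align*}
as $y\downarrow0$ for $\alpha<1$, and as $y\to-\infty$ for $\alpha>1$.
If $\alpha=1$, then as $y\to-\infty$,
\begin{align*}
  f(y)=(C+o(1))\exp\{\pi|y|/4-ce^{\pi|y|/2}\}.
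\end{align*}
Let all coordinates of $x$ equal $1$, $0$, or $-1$, according as
$\alpha<1$, $\alpha=1$, or $\alpha>1$.  Then $g_t(x)$ equals
$[t^\gamma f(t^\gamma x_1)]^d$ for $\alpha\ne1$, and
$[f(-(2/\pi)\ln t)]^d$ for $\alpha=1$.  In all three cases,
\begin{align*}
  G(t):=e^{dct}\,t^{-b}g_t(x)=(C^d+o(1))\,t^{d/2-b},\qquad t\to\infty.
\end{align*}
By Lemma \ref{l:basic}, $t^{-b}g_t(x)$ is completely monotone, so
$\ln G$ is convex.  A convex function that is $o(t)$ at infinity is
nonincreasing.  Hence $b\ge d/2$.

Next let $\alpha<1$.  The coordinates of $X$ are then positive, and so
are those of $K$.  Choose $\epsilon>0$ with
$\pr\{\min_iK_i>\epsilon\}>0$.  As $\gamma<0$, for large $r$,
\begin{align*}
  \pr\{\min_iX_i>r\}\ge\pr\{\min_iK_i>\epsilon\}\,
  \pr\{W^\gamma>r/\epsilon\}\ge C'r^{-b\alpha/(1-\alpha)}
\end{align*}
with $C'>0$.  By independence, the left side is $O(r^{-d\alpha})$.
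Hence $b\ge d(1-\alpha)$, which completes the proof of \eqref{e:lower}.

The bound \eqref{e:lower} excludes $b=1$ if $d\ge3$, or if $d=2$ and
$\alpha<1/2$.  In the remaining cases the factorization holds, by
\cite{cms} for $d=1$ and by Theorem \ref{t:main} for $d=2$.  \qed

\subsection{Proof of Proposition \ref{p:large}}
First, $g>0$ everywhere.  Indeed, $\ell_1=\min(\ell,1)$ is integrable,
bounded, continuous, and positive.  So $\mu$ is the convolution of a
probability measure $\mu'$ and the compound Poisson distribution with
L\'evy density $\ell_1$.  Keeping only the term with one jump gives
$g\ge e^{-\int\ell_1}\,\ell_1*\mu'>0$.

Let $k_b$ have Fourier transform $\phi_b(b^{\alpha-1}\Phi)$.  By case
(ii) of Lemma \ref{l:tail}, there is $r_0$ such that $k_b(x)>0$ for all
$|x|\ge r_0$ and all large $b$.  By the same lemma and dominated
convergence, $k_b\to g$ uniformly as $b\to\infty$.  Hence for large
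$b$, $k_b$ is positive everywhere and so is the p.d.f.\ of a random
vector $K'$.  Then $K=b^{-\gamma}K'$ has Fourier transform
$\phi_b(\Phi)$, and the claim follows from \eqref{e:suff}.  \qed

\end{document}
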